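# The Sharp Noise Threshold for Small Encoders of Invertible Variational Autoencoders

Claude

*Autonomous unpublished manuscript*

**Abstract.** The encoder of a variational autoencoder has to approximate the posterior of its generator. Pareek and Risteski showed that a smooth, strongly invertible generator on $\mathbb R^d$ has an encoder of polynomially related size when the observation noise $\beta$ is below roughly $d^{-3/2}$. We show that the true threshold for their theorem is $\beta\asymp d^{-1/2}$.

Below the threshold, we construct an encoder whose overhead is nearly linear in $d$ and polylogarithmic in the inverse accuracy and inverse noise. A constant factor above it, the theorem fails unless $\mathsf{NP}\subseteq\mathsf{P/poly}$, even for generators whose first three derivatives are arbitrarily close to those of the identity. That failure concerns rare observations. Under a standard lattice assumption, we also show that efficient inference fails on almost every observation at $\beta=d^{-1/2}$, once the generator's condition number may be an arbitrarily small power of $d$.

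## 1 Introduction

A variational autoencoder (VAE) generates an observation $x=G(z)+\beta\xi$ from independent standard Gaussians $z$ and $\xi$. It is trained together with an encoder, which is meant to sample $z$ given $x$. Pareek and Risteski [17] asked how large this encoder must be. They proved that polynomial overhead suffices when $G$ is smooth and strongly invertible, and that it may not suffice without invertibility.

Their positive result also requires
$$\beta\lesssim \frac1{d^{3/2}\sqrt{\log(d/\epsilon)}},$$
where $\epsilon$ is the target accuracy. The whole noise vector then has length below $1/d$. It is not obvious that any restriction is needed, since noise does not make $G$ less invertible.

**Question:** *Up to what noise level does invertibility of the generator guarantee a small encoder?*

We determine this level up to a constant factor. The guarantee holds while the noise vector is shorter than a small constant, and it fails once the noise vector is longer than a large constant. We also reduce the overhead from $\mathrm{poly}(d,1/\beta,1/\epsilon)$ to $d$ times logarithmic factors, and we remove the assumption on third derivatives.

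The upper bound implements a Metropolis chain in a neural network. The lower bounds use the fact that the posterior depends on how $G$ distorts volume. A map that is easy to invert can compress volume near a location that is hard to find, and the posterior then concentrates there.

## 2 Our Results

**Setup:** A network is a directed acyclic graph whose nodes apply an activation, or the identity, to an affine combination of their inputs. Its size is its number of parameters. We write $\rho(t)=t^2$ and $t_+=\max(t,0)$. The norm of a derivative is its operator norm as a multilinear map.

**Definition 1** (Latent Gaussian). A generator $G:\mathbb R^d\to\mathbb R^d$ with noise level $\beta$ specifies $p(z)=\mathcal N(0,I)$ and $p(x|z)=\mathcal N(G(z),\beta^2I)$.

**Definition 2** (Network encoder). A network $E$ and a number $\tau>0$ specify the law $q(\cdot|x)$ of $E(x,\xi)+\tau\xi'$, where $\xi,\xi'$ are independent standard Gaussian vectors.

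This is a deep latent Gaussian in the sense of [17], with a single stochastic layer and with $x$ entering through the biases.

### 2.1 Upper bounds below the threshold

**Assumption 1** (Strong invertibility). $G$ is bijective, and $\|G(z)-G(z')\|\ge m\|z-z'\|$ for all $z,z'$.

**Assumption 2** (Smoothness). $G$ is $M$-Lipschitz and $C^2$, with $\|\nabla^2G\|\le M_2$ everywhere.

**Assumption 3** (Centering). $G(0)=0$.

These are the assumptions of [17] without the bound on $\nabla^3G$. Put $\Lambda=\max\{2,1/m,M,M_2\}$.

**Theorem 1** (Main, upper bound). *There is $C=\mathrm{poly}(\Lambda)$ such that the following holds. Let $G$ be a network of size $N\ge d$ with differentiable activation $\sigma$, satisfying Assumptions 1–3. Let $0<\epsilon\le1/2$ and*
$$0<\beta\le\frac1{C\sqrt{d+\log(1/\epsilon)}}.$$
*Then there is a network encoder with activations $\{\sigma,\sigma',\rho\}$ and size at most*
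$$CN\left(d\log^2\frac d\epsilon+\sqrt d\,\log\frac1\beta\right)$$
*such that $d_{\rm TV}(q(\cdot|x),p(\cdot|x))\le\epsilon$ whenever $\|x\|\le6\Lambda\sqrt d$. A sample $x$ from the model satisfies this condition with probability at least $1-e^{-d}$.*

**Remark 1:** For fixed $\epsilon$, the admissible noise is larger than in [17, Theorem 1] by a factor of order $d\sqrt{\log d}$. The same noise range $\beta\lesssim d^{-1/2}$ allows error $e^{-d}$ with polynomial size.

### 2.2 Lower bounds above the threshold

**Definition 3** (Efficiency). A family of encoders $q_d$ is *efficient* if there are randomized Boolean circuits of size $\mathrm{poly}(d)$ with the following property. Given polynomially many leading bits of each coordinate of $x$, their output can be coupled to lie within $1/d$ of a sample from $q_d(\cdot|x)$ with probability $1-o(1)$, uniformly over $\|x\|\le3\sqrt d$.

For a random generator, a rule $G\mapsto q_G$ is an *efficient inference procedure* if one such circuit family, also given the leading bits of the weights of $G$, achieves this with probability $1-o(1)$ over $G$, $x$ and its coins.

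**Remark 2:** A polynomial-size deep latent Gaussian is efficient if its weights, node values and Lipschitz constants are at most $e^{\mathrm{poly}(d)}$, as assumed in the lower bound of [17], and its activations are efficiently computable. Each node then amplifies rounding errors by at most $e^{\mathrm{poly}(d)}$, so polynomial precision suffices.

**Theorem 2** (Main, matching lower bound). *Assume $\mathsf{NP}\not\subseteq\mathsf{P/poly}$. For every $\alpha\in(0,1/2)$ there is $K\ge2$ such that the following holds for every sequence $\beta=\beta(d)$ with $K/\sqrt d\le\beta\le1/K$. For all large $d$ there is a $C^3$ generator of size $\mathrm{poly}(d)$, with activation $t_+^4$, such that*
$$G(0)=0,\qquad \|J_G-I\|,\ \|\nabla^2G\|,\ \|\nabla^3G\|\le\alpha\quad\text{everywhere},$$
*and every efficient family of encoders satisfies, for infinitely many $d$,*
$$\Pr_x\Big[d_{\rm TV}(q(\cdot|x),p(\cdot|x))>\tfrac12\Big]\ge\exp\big(-K(\beta^{-2}+d^\alpha)\big).$$

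**Remark 3:** These generators satisfy all the assumptions of [17], with $m=1-\alpha$ and $M=1+\alpha$. At $\beta=K/\sqrt d$, the failure probability already exceeds the $e^{-d}$ of Theorem 1. If $\beta\sqrt d\to\infty$, it is $e^{-o(d)}$, which excludes the $1-e^{-\Omega(d)}$ guarantee of [17] with any constant in the exponent. So the order $d^{-1/2}$ is optimal.

One might still hope for a better exponent on typical observations. To address this, we use the continuous learning with errors (CLWE) assumption.

**Conjecture 1** (CLWE [6]). Fix any integer $c\ge1$. Let $h_0$ be uniform on the sphere of radius $6\sqrt n$ in $\mathbb R^n$. For $j\le n^c$, draw independent $w_j\sim\mathcal N(0,I_n)$ and $e_j\sim\mathcal N(0,n^{-2c})$. Polynomial-size circuits given $(w_j,y_j)_j$ have advantage $o(1)$ in distinguishing
$$y_j=\langle w_j,h_0\rangle+e_j \bmod 2\pi$$
from independent uniform $y_j\in[0,2\pi)$.

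Bruna, Regev, Song and Tang [6] give a quantum reduction to this problem from worst-case lattice problems with polynomial approximation factors. In their normalization, the frequency here is $6\sqrt{n/2\pi}\ge2\sqrt n$.

**Theorem 3** (Typical observations). *Assume Conjecture 1. Fix $\delta\in(0,1/2)$ and let $\beta=d^{-1/2}$. There is an efficiently samplable random generator of size $\mathrm{poly}(d)$, with activations $\{\sin,t_+^4\}$, such that:*

1. *With probability $1-o(1)$, it satisfies Assumptions 1–3 with $m=d^{-\delta}$, $M=2$, $M_2=1$, and also $\|\nabla^3G\|\le1$.*
2. *Every efficient inference procedure has $\mathbb E_{G,x}\,d_{\rm TV}(q_G(\cdot|x),p(\cdot|x))=1-o(1)$.*

**Remark 4:** Hence, for any $\gamma>0$, no efficient procedure covers the range $\beta\le d^{-1/2+\gamma}/\mathrm{poly}(\Lambda)$, even on a constant fraction of observations. Unlike Theorem 2, this result lets $m$ decrease slowly, and it requires the encoder to be efficiently obtainable from the weights of $G$.

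## 3 Related Work

On the algorithmic side, the closest work is [17]. From it we take the plan of inverting $G$ by gradient descent and then simulating a sampler, using backpropagation and square activations. Replacing a locally log-concave posterior by a globally log-concave surrogate is an idea from Bayesian inverse problems; see Nickl and Wang [16] and Bohr and Nickl [4]. Bounds for random-walk Metropolis were developed in [3, 7], and we use the one of Andrieu, Lee, Power and Wang [1].

On the hardness side, the lower bound of [17] uses a discontinuous, non-invertible generator. Whang, Lindgren and Dimakis [20] prove hardness of conditioning a normalizing flow on some of its coordinates. Gupta et al. [11] and Bruna and Han [5] prove hardness of posterior sampling from linear measurements under diffusion priors. Bandeira et al. [2] prove slow mixing of local chains for certain unimodal posteriors. In Theorem 2, every coordinate is observed, the generator is nearly the identity, and the noise matches an upper bound.

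CLWE has been connected to periodic neurons by Song, Zadik and Bruna [19], and to random Fourier features by Goldwasser et al. [9]. Gupte, Vafa and Vaikuntanathan [10] reduce LWE to CLWE, including at frequencies far below the square root of the dimension. Theorem 3 places such features inside a smooth bijection.

## 4 Proof Overview

### 4.1 Overview of Theorem 1

The posterior lives within distance $O(\beta\sqrt d)$ of $G^{-1}(x)$. Its potential is strongly convex on a ball of *constant* radius around that point, whereas [17] works on a ball of radius $O(1/d)$. We extend the potential from this ball to a strongly convex function and run a Metropolis chain, which has no discretization bias. A network can approximate each accept/reject decision cheaply, and the resulting errors only add up.

### 4.2 Overview of Theorem 2

Split the latent variable into a short block $a$ and a long block $b$. The location of $b$ encodes a formula, and the location of $a$ encodes an assignment. The noise is too small to hide the formula but large enough to hide the assignment. Where the assignment satisfies the formula, $G$ contracts $b$ slightly. Since $b$ is long, the gain in volume makes satisfying assignments dominate the posterior.

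### 4.3 Overview of Theorem 3

Now $G$ moves $b$ up the gradient of a random Fourier series $\phi(a,b)$. As a result, $\phi(a,x_b)$ is unusually large for the true $a$, and so also for a posterior sample. Under CLWE, $x$ is indistinguishable from a point that is independent of the phases of $\phi$. For such a point, no $a$ of typical norm gives a large value.

## 5 Main ingredients: Theorem 1

All three proofs use the functions
$$s(t)=\frac1{24}\sum_{i=0}^4(-1)^i\binom4i(4t-i)_+^4,\qquad \Psi(u)=1-s\Big(\frac{4\|u\|^2-1}3\Big).$$
Here $s$ is the distribution function of the mean of four independent uniform variables on $[0,1]$. Thus $\Psi$ is $C^3$, takes values in $[0,1]$, equals $1$ for $\|u\|\le1/2$, and vanishes for $\|u\|\ge1$. Its first three derivatives are bounded independently of the dimension.

In this section and Appendix A, $C$ denotes a quantity bounded by a fixed polynomial in $\Lambda$, which may change between occurrences. Fix $\|x\|\le6\Lambda\sqrt d$ and put $\hat z=G^{-1}(x)$, so that $\|\hat z\|\le6\Lambda^2\sqrt d$. Define
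$$\mathcal L(z)=\frac{\|z\|^2}2+\frac{\|G(z)-x\|^2}{2\beta^2},\qquad U(u)=\mathcal L(\hat z+\beta u)-\mathcal L(\hat z).$$
In the coordinate $u=(z-\hat z)/\beta$, the posterior is $\pi\propto e^{-U}$.

### 5.1 Part 1: Linear convergence of gradient descent

**Lemma 1.** *Let $\beta\le1/(2\sqrt d)$. Gradient descent on $f=\frac12\|G-x\|^2$, started at $0$ with a suitable step size independent of $x$, reaches a point $z_\circ$ with $\|z_\circ-\hat z\|\le\beta$ after $C\sqrt d\log(1/\beta)$ steps.*

### 5.2 Part 2: Fast mixing for a convex surrogate

**Lemma 2.** *Put $L=2\Lambda^2$. Suppose $R\ge\sqrt d$ and $\beta R\le1/C$. There is $\tilde U$, equal to $U$ on $\{\|u\|\le R\}$, with $L^{-1}I\preceq\nabla^2\tilde U\preceq LI$ everywhere. Moreover, writing $\tilde\pi\propto e^{-\tilde U}$:*

1. *Both $\pi$ and $\tilde\pi$ give mass at most $e^{Cd-t^2/(8L)}$ to $\{\|u\|>t\}$, for every $t\ge0$.*
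2. *If $\|u_\circ\|\le1$, the density of $\mathcal N(u_\circ,I/(4L))$ is at most $e^{Cd}\tilde\pi$.*
3. *$\|\nabla U(u)\|\le1+L\|u\|$ for all $u$.*

We apply the following known result to $\tilde U$.

**Theorem 4** ([1, Theorem 49], with constants suppressed). *Suppose $L^{-1}I\preceq\nabla^2W\preceq LI$. Run random-walk Metropolis for the density proportional to $e^{-W}$, with proposal increments $\mathcal N(0,I/(Ld))$. Suppose the initial density is at most $e^B$ times the target, where $B\ge2$. Then, for $\epsilon\le1/2$, the total variation error is at most $\epsilon$ after $O(B+L^2d\log(B/\epsilon))$ steps.*

### 5.3 Part 3: Simulation by neural networks

Squares give products, since $4ab=(a+b)^2-(a-b)^2$. Backpropagation therefore computes $\nabla f$ in size $O(N)$ with activations $\{\sigma,\sigma',\rho\}$. Squares also suffice for the accept/reject decision.

**Lemma 3.** *For $\gamma,\zeta\in(0,1/2]$, there is a network $A$ with activation $\rho$ and size $O(\log\frac1{\gamma\zeta})$ such that $|A(t)-\mathbf 1_{t>0}|\le\zeta$ whenever $\gamma\le|t|\le1$.*

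Appendix A proves these lemmas and Theorem 1.

## 6 Main ingredients: Theorem 2

From here on, outside Appendix A, $C$ denotes an absolute constant. We first need an efficiently decodable packing of density $e^{-O(k)}$. We apply Construction C of Leech and Sloane [14] to the expander codes of Sipser and Spielman [18].

**Lemma 4** (Packing). *There is an absolute rational constant $r\in(0,1/8]$ with the following property. For all $k,\ell\ge1$, there are binary linear codes $\mathcal C_0,\dots,\mathcal C_{\ell-1}\subseteq\{0,1\}^k$, of total codimension at most $k/2$, such that*
$$P_k=\Big\{\sum_{j<\ell}2^jc_j:\ c_j\in\mathcal C_j\Big\}\subset\mathbb Z^k$$
*has a polynomial-size decoder. The decoder always returns a point of $P_k$, and it returns $v$ on every rational input within $2r\sqrt k$ of $v\in P_k$. In particular, distinct points of $P_k$ are more than $4r\sqrt k$ apart.*

We choose a large absolute constant $A_0$, then an integer $J\ge10A_0$ depending on $\alpha$, and finally $K\ge J$. Set
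$$k=\lceil\beta^{-2}+d^\alpha\rceil,\quad D=Jk,\quad n=\lfloor d^\alpha/2\rfloor,\quad \ell=\lfloor\log_2(1/\beta)\rfloor,\quad \lambda=\frac{10}r,\quad \eta=\frac{A_0}J.$$
For large $K$ and $d$, the sum $k+D$ is an arbitrarily small fraction of $d$.

The *label* of a point of $P_k$ or $P_D$ consists of the first $n$ coefficients of its codeword $c_0$ in a fixed basis of $\mathcal C_0$. Call $(v,w)\in P_k\times P_D$ *active* if the label of $w$ encodes a padded Boolean formula that the label of $v$ satisfies. For $a\in\mathbb R^k$, $b\in\mathbb R^D$ and $z'\in\mathbb R^{d-k-D}$, define
$$F_{v,w}(a,b)=\Psi\Big(\frac{a-v}{r\sqrt k}\Big)\Psi\Big(\frac{b-\lambda w}{10\sqrt D}\Big)(b-\lambda w),\qquad F=\sum_{(v,w)\text{ active}}F_{v,w},$$
$$G(\beta a,\beta b,z')=\big(\beta a,\ \beta(b-\eta F(a,b)),\ z'\big).$$
The functions $F_{v,w}$ have disjoint supports, and $\|\eta F\|\le\sqrt D$.

**Lemma 5** (The generator). *For large $J$, the map $G$ has the regularity and centering properties in Theorem 2. It is computed exactly by a network of size $\mathrm{poly}(d)$ with activation $t_+^4$.*

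Write an observation as $x=(\beta\bar x,x')$ with $\bar x\in\mathbb R^{k+D}$. For $y\in\{0,1\}^n$, let $X_y$ be the union of the disjoint cubes $(v,\lambda w)+[0,1)^{k+D}$, over all $v\in P_k$ and all $w\in P_D$ with label $y$.

**Lemma 6** (The posterior finds a witness). *Let $A_0$ be large enough. If $y$ is satisfiable and $\bar x\in X_y$, then with posterior probability at least $1-e^{-k}$, the block $a$ is within $r\sqrt k$ of a point of $P_k$ whose label satisfies $y$.*

**Lemma 7** (Mass of the test set). *The uniform density on $X_y$ is at most $e^{C_1D}$ times the marginal density of $\bar x$, for an absolute constant $C_1$.*

Appendix B proves these lemmas and Theorem 2.

## 7 Main ingredients: Theorem 3

Now set
$$k=\lfloor d/\log^4d\rfloor,\quad D=d-k,\quad S=d^9,\quad \eta=1/\log d,\quad \mu=2d^{-\delta}.$$
For $j\le S$, independently draw $w_j\sim\mathcal N(0,I_k)$, a uniform $v_j\in\{\pm1\}^D$, and a uniform phase $\theta_j$. Put $\omega_j=(w_j,v_j)$. For $z=(a,b)\in\mathbb R^k\times\mathbb R^D$, define
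$$\phi(z)=\frac\eta{\sqrt{dS}}\sum_{j\le S}\cos(\langle\omega_j,z\rangle+\theta_j),\qquad \chi(z)=\Psi\Big(\frac z{4\sqrt d}\Big)-\Psi\Big(\frac{2z}{\sqrt d}\Big),$$
$$G(a,b)=\big(\mu a,\ b+\chi(z)\nabla_b\phi(z)\big).$$
For an observation $x=(x_a,x_b)$, let
$$\mathcal W_x=\{(a,b):\ \|a\|\le2\sqrt d,\ \ \phi(a,x_b)\ge\eta^2/4\}.$$

**Lemma 8** (Regularity). *With probability $1-o(1)$, we have $\|\nabla^i\phi(z)\|\le C/\sqrt{\log d}$ for all $1\le i\le4$ and all $\|z\|\le6\sqrt d$.*

**Lemma 9** (The posterior hits $\mathcal W_x$). *$\mathbb E_{G,x}\,p(\mathcal W_x|x)=1-o(1)$.*

**Lemma 10** (Efficient procedures miss it). *Under Conjecture 1, every efficient inference procedure has $\mathbb E_{G,x}\,q_G(\mathcal W_x|x)=o(1)$.*

Appendix C proves these lemmas and Theorem 3.

## 8 Conclusion

Assuming $\mathsf{NP}\not\subseteq\mathsf{P/poly}$, smoothness and strong invertibility guarantee small encoders, with exponentially high probability, up to noise of order $d^{-1/2}$ and no further. Beyond this level, inference can be hard even though inversion is easy.

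Two questions remain. We do not know the threshold for typical observations when $m$, $M$ and $M_2$ are all absolute constants. We also do not claim that the overhead $d$ in Theorem 1 is optimal.

## A Proof of Theorem 1: Upper bound

For unit vectors $u,v$, we have $|\langle y,\nabla^2G[u,v]\rangle|\le M_2\|y\|$. This gives the dimension-free estimate
$$\Big\|\sum_iy_i\nabla^2G_i\Big\|\le M_2\|y\|.\tag{1}$$

**Proof of Lemma 1.** We use Polyak's argument [15]. Put $B=6\Lambda\sqrt d$ and $Q=M^2+2M_2B$, and take step size $1/Q$.

Suppose $\|G(z)-x\|\le B$, as holds at $z=0$. The step from $z$ to $z^+$ has length at most $MB/Q$, so $\|G-x\|\le2B$ along it. By (1), $\|\nabla^2f\|\le Q$ along it as well. Since $J_G$ is square with singular values at least $m$, we have $\|\nabla f\|^2\ge2m^2f$. Therefore
$$f(z^+)\le f(z)-\frac{\|\nabla f(z)\|^2}{2Q}\le\Big(1-\frac{m^2}Q\Big)f(z).$$
By induction this holds at every step. After $C\sqrt d\log(1/\beta)$ steps we have $f\le m^2\beta^2/2$, and Assumption 1 gives the claim. ∎

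**Proof of Lemma 2.** Let $g=\nabla U(0)=\beta\hat z$ and $H=\nabla^2U(0)$. The hypotheses give $\beta\le1$ and $\|g\|\le1$. At $z=\hat z+\beta u$,
$$\nabla^2U(u)=\beta^2I+J_G(z)^\top J_G(z)+\sum_i(G_i(z)-x_i)\nabla^2G_i(z).$$
Thus $\Lambda^{-2}I\preceq H\preceq(\Lambda^2+1)I$, and by (1),
$$\|\nabla^2U(u)-H\|\le3MM_2\beta\|u\|.$$
Let $\mathcal E(u)=U(u)-\langle g,u\rangle-\frac12u^\top Hu$. Integrating from $0$ gives $\|\nabla^j\mathcal E(u)\|\le C\beta R^{3-j}$ for $j=0,1,2$ and $\|u\|\le2R$. Define
$$\tilde U(u)=\langle g,u\rangle+\tfrac12u^\top Hu+\Psi\big(u/(2R)\big)\,\mathcal E(u).$$
This equals $U$ for $\|u\|\le R$. By the product rule, $\|\nabla^2\tilde U-H\|\le C\beta R$ everywhere. This is at most $1/L$ when $\beta R$ is small enough, which gives the Hessian bounds.

For $W\in\{U,\tilde U\}$, the quantity $W(u)-\langle g,u\rangle$ lies between $\|u\|^2/(2L)$ and $L\|u\|^2/2$. For $U$, this follows from the bi-Lipschitz bounds on $G$. Consequently
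$$\frac{\|u\|^2}{4L}-L\le W(u)\le L\|u\|^2+1,\tag{2}$$
and $e^{-Cd}\le\int e^{-W}\le e^{Cd}$.

On $\{\|u\|>t\}$ we have $e^{-W}\le e^{L-t^2/(8L)}e^{-\|u\|^2/(8L)}$, which proves item 1. Item 2 follows from (2) and $2L\|u-u_\circ\|^2\ge L\|u\|^2-2L$. Item 3 follows from $\nabla U=g+\beta^2u+J_G^\top(G-x)/\beta$. ∎

**Proof of Lemma 3.** The Newton–Schulz polynomial $P(t)=(3t-t^3)/2$ is odd and maps $[0,1]$ into itself. It satisfies $P(t)\ge11t/8$ on $[0,1/2]$. On $[1/2,1]$,
$$1-P(t)=\tfrac12(1-t)^2(2+t)\le\tfrac34(1-t).$$
Take $A=(1+P^{\circ j})/2$ with $j=O(\log\frac1{\gamma\zeta})$. ∎

**Proof of Theorem 1.** A standard Gaussian in $\mathbb R^d$ has norm above $3\sqrt d$ with probability at most $e^{-2d}$. So $\|x\|\le6\Lambda\sqrt d$ with probability at least $1-2e^{-2d}\ge1-e^{-d}$. Fix such an $x$.

*The ideal chain.* Let $\xi_0,\xi_1,\dots$ be independent standard Gaussian vectors. Let $e_1,e_2,\dots$ be independent standard exponentials, each generated as half the sum of the squares of two fresh Gaussians. Put $h=(Ld)^{-1/2}$ and
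$$u_0=\frac{z_\circ-\hat z}\beta+\frac{\xi_0}{2\sqrt L},\qquad u_t=u_{t-1}+h\xi_t\mathbf 1_{\tilde\Delta_t>0},$$
where $\tilde\Delta_t=e_t+\tilde U(u_{t-1})-\tilde U(u_{t-1}+h\xi_t)$. This is random-walk Metropolis for $\tilde\pi$. By Lemmas 1 and 2 and Theorem 4, the law of $u_T$ is within $\epsilon/6$ of $\tilde\pi$ for some $T\le Cd\log(d/\epsilon)$ that does not depend on $x$ or $R$.

Since $\tilde\pi$ is stationary, every $u_t$ has density at most $e^{Cd}\tilde\pi$. Choose $R=C\sqrt{d+\log(1/\epsilon)}$ large enough. The hypothesis on $\beta$ permits this choice in Lemma 2. By item 1 of that lemma, Gaussian and exponential tail bounds, and a union bound, with probability at least $1-\epsilon/6$,
$$\|u_t\|\le R/2,\qquad \|h\xi_t\|\le R/2,\qquad e_t\le R^2\qquad\text{for all }t\le T.\tag{3}$$
Also $d_{\rm TV}(\pi,\tilde\pi)\le\epsilon/6$, by item 1 and because the two measures have the same conditional law on $\{\|u\|\le R\}$.

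Put $\gamma=\epsilon/(12T)$. The variable $e_t$ has density at most $1$ and is independent of $(u_{t-1},\xi_t)$. So, with probability at least $1-\epsilon/6$,
$$|\tilde\Delta_t|\ge\gamma\qquad\text{for all }t\le T.\tag{4}$$

*The network.* Let $\Delta_t(u)=e_t+U(u)-U(u+h\xi_t)$. On (3), we have $\Delta_t(u_{t-1})=\tilde\Delta_t$. By item 3 of Lemma 2, there is a deterministic $B\in[1,CR^2]$ that, on (3), bounds both $|\Delta_t|$ and $\|\nabla\Delta_t\|$ within distance $1$ of $u_{t-1}$.

Take $A$ from Lemma 3 with margin $\gamma/(2B)$ and error $\zeta\le\gamma/(2BTR)$. The network computes $z'_0=z_\circ+\beta\xi_0/(2\sqrt L)$ and then
$$z'_t=z'_{t-1}+\beta h\xi_t\,A\Big(\frac{e_t+\mathcal L(z'_{t-1})-\mathcal L(z'_{t-1}+\beta h\xi_t)}B\Big).$$
It needs neither $\hat z$ nor $\tilde U$.

Write $u'_t=(z'_t-\hat z)/\beta$. We claim that $\|u'_t-u_t\|\le t\zeta R$ on (3) and (4). This holds at $t=0$. If it holds at $t-1$, then
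$$|\Delta_t(u'_{t-1})-\tilde\Delta_t|\le BT\zeta R\le\gamma/2.$$
So the argument of $A$ has the sign of $\tilde\Delta_t$, and its magnitude lies in $[\gamma/(2B),1]$. The step therefore adds at most $\zeta R$ to the error, proving the claim.

*Total variation.* The encoder outputs $z'_T+\beta\tau_0\xi'$. On (3) and (4), the Gaussians $\mathcal N(u'_T,\tau_0^2I)$ and $\mathcal N(u_T,\tau_0^2I)$ are within $T\zeta R/\tau_0$ in total variation.

Translating $\pi$ by $v$ changes it by at most $\|v\|\int\|\nabla\pi\|=\|v\|\,\mathbb E_\pi\|\nabla U\|$. By items 1 and 3 of Lemma 2, this is at most $C\sqrt d\,\|v\|$. Thus convolution with $\mathcal N(0,\tau_0^2I)$ changes $\pi$ by at most $C\tau_0d$. The total error is at most
$$\frac{4\epsilon}6+\frac{T\zeta R}{\tau_0}+C\tau_0d.$$
Choose $\tau_0$ and then $\zeta$ so that each of the last two terms is at most $\epsilon/6$. This is possible with $\log(B/(\gamma\zeta))\le C\log(d/\epsilon)$.

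*Size.* Each gradient step has size $O(N)$. Each of the $T$ Metropolis steps has size $O(N)+C\log(d/\epsilon)$. Summing gives the stated bound. ∎

## B Proof of Theorem 2: Matching lower bound

**Proof of Lemma 4.** We use the existence of lossless expanders [8, Section 13.2]. For $1\le t\le k/4$, there is a bipartite graph with $k$ left vertices of a common degree $\Delta$ and $O(t\log(ek/t))$ right vertices, in which every left set $Y$ with $|Y|\le4t$ has at least $\frac78\Delta|Y|$ neighbors. Treat the right vertices as parity checks. The resulting code has codimension $O(\sqrt{tk})$.

The algorithm of [18] repeatedly flips a bit for which more than half of the checks fail. It corrects $t$ errors, for the following reason. An error set $Y$ with $|Y|\le4t$ has at least $\frac34\Delta|Y|$ unique neighbors, all of which fail, so a flip is available unless $Y$ is empty. The number of failed checks starts at no more than $\Delta t$ and strictly decreases. Hence $|Y|\le4t/3$ throughout, and the algorithm ends with $Y$ empty. On inputs where it does not reach a codeword, we return zero.

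Let $\mathcal C_j$ be this code for $t_j=\lfloor16r^24^{-j}k\rfloor$, or the full space if $t_j=0$. The total codimension is $O(rk\sum_j2^{-j})$, which is at most $k/2$ for small $r$.

Suppose $\|u-v\|\le2r\sqrt k$ with $v=\sum_j2^jc_j$. Having found $c_0,\dots,c_{j-1}$, round $2^{-j}(u-\sum_{i<j}2^ic_i)$ to integers and reduce modulo $2$. The result differs from $c_j$ only in coordinates $l$ with $|u_l-v_l|\ge2^{j-1}$. There are at most $t_j$ of these, so we recover $c_j$. The separation claim follows by applying the decoder to midpoints. ∎

**Proof of Lemma 5.** *Regularity.* The chain rule and disjointness of supports give $\|\nabla^jF\|\le C\sqrt D\,k^{-j/2}$ for $j=1,2,3$. Since $\beta\sqrt k\ge1$,
$$\|\nabla^j(G-\mathrm{id})\|\le CA_0J^{-1/2}(\beta\sqrt k)^{1-j}\le\alpha$$
for large $J$. The contraction principle then shows that $G$ is bijective. The origin lies only in the support of $F_{0,0}$, which vanishes there, so $G(0)=0$.

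*Exact computation.* We have $t^4=t_+^4+(-t)_+^4$ and $12t^2=(t+1)^4+(t-1)^4-2t^4-2$. So the activation computes squares, products, $s$ and $\Psi$. It also simulates Boolean circuits on exact bits, because $\mathrm{NAND}(b,b')=1-bb'$.

To obtain exact bits from $u=(a,b)$, we use shifted grids and a partition of unity, a device familiar from approximation theory (compare [13]). All supports lie in a box $[-B,B]^{k+D}$ with $B=\mathrm{poly}(d)$. Put $\kappa=r/(3(k+D+1))$. For $0\le i\le k+D$ and integers $|j|\le B/r+3$, put $t_{ij}=rj+3i\kappa$. For each coordinate $l$, define
$$\tau_{ijl}=\frac{u_l-t_{ij}}\kappa,\qquad b_{ijl}=s(\tau_{ijl}-1),\qquad \gamma_i=\prod_{j,l}\big(1-s(\tau_{ijl})+s(\tau_{ijl}-2)\big).$$
If $\gamma_i\ne0$, then no $\tau_{ijl}$ lies in $[1,2]$, so every $b_{ijl}$ is $0$ or $1$.

A factor of $\gamma_i$ differs from $1$ only when $u_l\in(t_{ij},t_{ij}+3\kappa)$, and these intervals are pairwise disjoint. Each of the $k+D$ coordinates thus affects at most one $i$, so some $\gamma_i$ equals $1$. It follows that the weights $\bar\gamma_i=\gamma_i\prod_{i'<i}(1-\gamma_{i'})$ sum to $1$ for every $u$.

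When $\gamma_i\ne0$ and $u$ is in the box, the bits $(b_{ijl})_{j,l}$ determine each coordinate of $u$ to within $r$. Feed the resulting approximations of $a$ and $b/\lambda$ to the decoders of Lemma 4. This gives a pair $(v_i,w_i)\in P_k\times P_D$, from which we compute a bit $V_i$ indicating whether the pair is active.

Suppose $\gamma_i\neq0$. If $u$ lies in the support of some $F_{v,w}$, the approximations are within $2r\sqrt k$ of $v$ and $2r\sqrt D$ of $w$, so $(v_i,w_i)=(v,w)$. If $u$ lies in no support, then $F_{v_i,w_i}(u)=0=F(u)$ whichever pair is returned. Hence, for every $u$,
$$F(u)=\sum_i\bar\gamma_i\,V_i\,F_{v_i,w_i}(u).$$
The right side is a network of polynomial size. ∎

**Proof of Lemma 6.** The constants $C$ below do not depend on $A_0$ or $J$. Let $\bar x=(x_a,x_b)$ lie in the cube at $(v,\lambda w)$, and note that $\|\bar x\|\le C\sqrt D/\beta$. Put $h=(h_a,h_b)=(a,b)-\bar x$. The posterior density of $(a,b)$ is proportional to
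$$\omega=\exp\Big(-\beta^2\langle\bar x,h\rangle-\tfrac{\beta^2}2\|h\|^2-\tfrac12\|h_a\|^2-\tfrac12\|h_b-\eta F(a,b)\|^2\Big).$$
Call $a$ *good* if it satisfies the conclusion of the lemma, and *bad* otherwise.

*Bad mass.* If $a$ is bad and $F(a,b)\ne0$, then $b$ is within $10\sqrt D$ of $\lambda w'$ for some $w'\ne w$. These centers are more than $40\sqrt D$ apart, so $\|h_b\|\ge29\sqrt D$. In that case
$$\tfrac12\|h_b-\eta F\|^2\ge\tfrac14\|h_b\|^2+D.$$
Bounding the cases $F=0$ and $F\ne0$ by Gaussian integrals over the whole space gives
$$\int_{\rm bad}\omega\le(2\pi)^{\frac{k+D}2}e^{\beta^4\|\bar x\|^2}\big(1+2^{D/2}e^{-D}\big)\le2(2\pi)^{\frac{k+D}2}e^{C\beta D}.\tag{5}$$

*Good mass.* Replace the codeword $c_0$ of $v$ by one whose label satisfies $y$. This gives $v^*\in P_k$ with $\|v^*-v\|\le\sqrt k$, and $(v^*,w)$ is active. Put $b'=\lambda w+(1-\eta)(b-\lambda w)$ and consider the region
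$$a\in v^*+[-r/2,r/2]^k,\qquad \|b'-x_b\|\le2\sqrt D.$$
In this region $a$ is good, $\|h_a\|\le3\sqrt k$, $\|b-\lambda w\|\le5\sqrt D$ and $\|h\|\le9\sqrt D$. Both cutoffs in $F_{v^*,w}$ equal $1$, so $h_b-\eta F=b'-x_b$.

Change variables from $b$ to $b'$. A standard Gaussian in $\mathbb R^D$ has norm at most $2\sqrt D$ with probability at least $3/4$, so
$$\int_{\rm good}\omega\ge r^ke^{-9k/2-C\beta D}\,(1-\eta)^{-D}\cdot\tfrac34(2\pi)^{D/2}.\tag{6}$$
Now $(1-\eta)^{-D}\ge e^{A_0k}$, and $\beta D\le k$ because $\beta\le1/J$. By (5) and (6), the ratio of good to bad mass is at least $e^{(A_0-C)k}$. Take $A_0\ge C+1$. ∎

**Proof of Lemma 7.** The volume of $X_y$ is
$$2^{-n}|P_k||P_D|\ge2^{(\ell-1)(k+D)}\ge(4\beta)^{-(k+D)}.$$
The marginal density at $\bar x\in X_y$ is
$$\Big(\frac\beta{2\pi}\Big)^{k+D}\int\exp\Big(-\tfrac{\beta^2}2\|\bar x+h\|^2-\tfrac12\|h_a\|^2-\tfrac12\|h_b-\eta F(\bar x+h)\|^2\Big)\,dh.$$
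Restricting to $h\in[0,1]^{k+D}$ shows that this is at least $\beta^{k+D}e^{-CD}$. Combining the two bounds proves the lemma. ∎

**Proof of Theorem 2.** Lemma 5 provides the generator. Take $K\ge2(C_1+1)J$, and suppose an efficient family violates the conclusion. Then, for all large $d$, the set of observations with error above $1/2$ has probability at most $e^{-(C_1+1)D}$.

Given a satisfiable formula $y$ of length $n$, draw $\bar x$ uniformly from $X_y$ and draw $x'\sim\mathcal N(0,(1+\beta^2)I)$. Sampling $\bar x$ only requires random codewords and a random point of a cube. So a polynomial-size circuit samples the required leading bits of $x=(\beta\bar x,x')$ up to total variation error $o(1)$. For large $K$, we have $\|x\|\le3\sqrt d$ with probability $1-o(1)$.

In the model, $x'$ is independent of $\bar x$ and has the law just used. By Lemma 7, our $x$ therefore lands in the exceptional set with probability at most $e^{-D}$. By Lemma 6, the encoder's sample has a good block $a$ with probability at least $1/2-o(1)$.

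The simulating circuit approximates $a$ to within $1/(\beta d)\le r\sqrt k$. The decoder of Lemma 4 then returns a point whose label satisfies $y$, which we can verify. Repeating $O(n)$ times and fixing the coins, as in [12], gives deterministic polynomial-size circuits for satisfiability. Since $n=\lfloor d^\alpha/2\rfloor$, this implies $\mathsf{NP}\subseteq\mathsf{P/poly}$. ∎

## C Proof of Theorem 3: Typical observations

Here "with high probability" means with probability $1-o(1)$.

**Proof of Lemma 8.** We have
$$\mathbb E\Big\|\frac1S\sum_j\omega_j^{\otimes8}-\mathbb E\,\omega_1^{\otimes8}\Big\|_F^2\le\frac{\mathbb E\|\omega_1\|^{16}}S=O(1/d),$$
and $\mathbb E\langle\omega_1,u\rangle^8\le105$ for unit $u$. So with high probability, $S^{-1}\sum_j\langle\omega_j,u\rangle^8\le106$ for all unit $u$, and also $\max_j\|\omega_j\|\le2\sqrt d$. Condition on such frequencies.

For fixed $z$, unit $u$ and $i\le4$, Hoeffding's inequality over the phases gives
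$$\Pr\big[|\nabla^i\phi(z)[u,\dots,u]|>t\big]\le2\exp\Big(-\frac{dt^2}{212\eta^2}\Big).$$
The derivative is $O(d^7)$-Lipschitz in $(z,u)$. A $d^{-10}$-net of the relevant pairs has $e^{O(d\log d)}$ points, so a union bound applies with $t=C\eta\sqrt{\log d}$. Polarization then bounds the multilinear norms, at the cost of an absolute constant. ∎

**Proof of Lemma 9.** Given $(G,x)$, the true latent $z=(a,b)$ has the posterior law. So it suffices to show that $z\in\mathcal W_x$ with high probability. We may assume the conclusion of Lemma 8 and that $\sqrt d/2\le\|z\|\le2\sqrt d$. Then $\chi(z)=1$ and $x_b=b+g+\beta\xi$, where
$$g=\nabla_b\phi(z)=-\frac\eta{\sqrt{dS}}\sum_jv_j\sin\vartheta_j,\qquad \vartheta_j=\langle\omega_j,z\rangle+\theta_j.$$

Before any conditioning, the $\vartheta_j$ are independent uniform phases, independent of the frequencies and of $z$. Thus $\mathbb E\,\phi(z)^2\le\eta^2/d$, and $S^{-1}\sum_j\sin^2\vartheta_j\to1/2$ in probability. Given these phases, the $D$ coordinates of $\sqrt d\,g/\eta$ are independent. They have second moment $S^{-1}\sum_j\sin^2\vartheta_j$ and fourth moment at most $3$. By Chebyshev's inequality, $\|g\|^2=(\frac12+o(1))\eta^2$ with high probability. Taylor's theorem and Lemma 8 now give
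$$\phi(a,b+g)=\phi(z)+(1+o(1))\|g\|^2=(\tfrac12+o(1))\eta^2.$$

Since $\|v_j\|^2=D$ for every $j$, averaging over the noise gives
$$\mathbb E_\xi\,\phi(a,x_b)=e^{-D/(2d)}\phi(a,b+g).$$
By the Gaussian Poincaré inequality, the variance over $\xi$ is at most $\beta^2\,\mathbb E_\xi\|\nabla_b\phi(a,x_b)\|^2$. The gradient is $o(1)$ in the ball of Lemma 8, which $(a,x_b)$ leaves with probability $e^{-\Omega(d)}$, and it is at most $\sqrt S$ everywhere. The variance is therefore $O(1/d)=o(\eta^4)$. Since $\frac12e^{-1/2}>\frac14$, Chebyshev's inequality finishes the proof. ∎

**Proof of Lemma 10.** Take $n=\lfloor d^\delta\rfloor$ and a constant $c$ with $n^c\ge d^9$. We use $S$ of the samples in Conjecture 1. In the CLWE case, $\max_j|e_j|\le d^{-8}$ with high probability.

In the generative model, $x_a\sim\mathcal N(0,(\mu^2+\beta^2)I_k)$. Given $x_a$, we have $a\sim\mathcal N(\bar a,\nu^2I_k)$, where
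$$\bar a=\frac{\mu x_a}{\mu^2+\beta^2},\qquad \nu^2=\frac{\beta^2}{\mu^2+\beta^2},\qquad \nu^2k\sim\frac{d^{2\delta}}{4\log^4d}\gg n.$$

*Step 1: make the secret Gaussian.* Draw $t$ distributed as the norm of $\mathcal N(0,\nu^2I_k)$. With high probability $t^2\ge36n$, and otherwise we reject. Extend each $w_j$ to $\mathbb R^k$ with fresh Gaussians. Extend the secret to $(h_0,\sqrt{t^2-36n},0,\dots,0)$ by adding the known extra term to each $y_j$. Then apply one uniformly random orthogonal matrix to all the $w_j$.

Up to total variation error $o(1)$, the CLWE case now has $y_j=\langle w_j,h\rangle+e_j \bmod 2\pi$, with $h\sim\mathcal N(0,\nu^2I_k)$ independent of the $w_j\sim\mathcal N(0,I_k)$. The uniform case stays uniform.

*Step 2: the test.* Draw the $v_j$ and $\theta_j$, which together with the $w_j$ specify $G$. Draw $x_a$ from its marginal, and draw standard Gaussians $b,\xi\in\mathbb R^D$. Set
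$$\tilde x_b=b-\frac\eta{\sqrt{dS}}\sum_jv_j\sin\big(y_j+\theta_j+\langle w_j,\bar a\rangle+\langle v_j,b\rangle\big)+\beta\xi.$$
Run the inference circuit on $G$ and $(x_a,\tilde x_b)$, and let $a'$ be the first block of its output. Accept if $\|a'\|\le3\sqrt d$ and $\phi(a',\tilde x_b)\ge\eta^2/5$.

Each continuous input to the circuit has a polynomially bounded density. So polynomial working precision reproduces the bits it reads with high probability. The bounds below leave room for rounding in the final comparisons.

*Step 3: the CLWE case.* Put $a=\bar a+h$. Then $(G,a,b,x_a)$ has its law under the generative model, and $\chi(a,b)=1$ with high probability. The errors $e_j$ shift $\tilde x_b$ by at most $\sqrt S\,d^{-8}=o(\beta)$. Because of the independent noise $\beta\xi$, the law of $(G,x_a,\tilde x_b)$ is within $o(1)$ in total variation of the law of $(G,x)$.

With high probability, $\|x_b\|\le3\sqrt d$ and the conclusion of Lemma 8 holds. Then every point within $1/d$ of $\mathcal W_x$ passes the test. So the acceptance probability is at least $\mathbb E\,q_G(\mathcal W_x|x)-o(1)$.

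*Step 4: the uniform case.* The sums $y_j+\theta_j \bmod 2\pi$ are now independent of the $\theta_j$. Given the frequencies and $\tilde x_b$, the $\theta_j$ are therefore still independent and uniform. For each fixed $a'$, Hoeffding's inequality gives
$$\Pr\big[\phi(a',\tilde x_b)>\eta^2/10\big]\le\exp\Big(-\frac d{200\log^2d}\Big).$$
A $d^{-10}$-net of $\{\|a'\|\le3\sqrt d\}\subset\mathbb R^k$ has $e^{O(k\log d)}=e^{O(d/\log^3d)}$ points, and $\phi$ is $O(d^5)$-Lipschitz with high probability. So with high probability $\phi(a',\tilde x_b)\le\eta^2/9$ on the whole ball, and the test rejects whatever the circuit outputs.

The test thus has advantage at least $\mathbb E\,q_G(\mathcal W_x|x)-o(1)$. Conjecture 1 forces this to be $o(1)$. ∎

**Proof of Theorem 3.** The formula for $G$ is a polynomial-size network with the stated activations, and $G(0)=0$ because $\chi(0)=0$.

The cutoff $\chi$ vanishes outside the ball of radius $4\sqrt d$ and has bounded derivatives. On the event of Lemma 8, the first three derivatives of $\chi\nabla_b\phi$ are therefore uniformly $o(1)$. Hence $z\mapsto z+(0,\chi(z)\nabla_b\phi(z))$ is a bijection with bi-Lipschitz constants $1\pm o(1)$. Multiplying its first block by $\mu=2d^{-\delta}$ gives $G$, which proves item 1.

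For item 2, Lemmas 9 and 10 give
$$\mathbb E\,d_{\rm TV}\big(q_G(\cdot|x),p(\cdot|x)\big)\ge\mathbb E\big[p(\mathcal W_x|x)-q_G(\mathcal W_x|x)\big]=1-o(1).\qquad∎$$
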